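# The NDCG@k regret of ranking by marginal probabilities on an arbitrary label graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many extreme multi-label classifiers rank labels by their marginal probabilities. Jasinska and Dembczyński proved that this is Bayes optimal for NDCG@k when labels are conditionally independent, and asked how much it loses otherwise. We answer this question for binary pairwise conditional random fields, with or without hidden units, in which the total coupling of each label is bounded. For every weighted label graph we determine the worst-case regret, up to a factor that depends only on this bound. The worst case is over the cutoff $k$, the biases, all signed couplings allowed by the graph, and any added independent labels. The answer is a discounted average correlation of the ferromagnet on the same graph.

For maximum degree $d\ge3$, couplings of size at most $\beta>0$ and at least $\lambda$ expected relevant labels, the worst-case regret is $\Theta(1/\lambda)$, $\Theta(1/\sqrt\lambda)$ or $\Theta(1)$, according as $(d-1)\tanh\beta$ is below, at or above one. On trees of bounded degree it vanishes for every fixed $\beta$, and we find its rate. The main tool extends the Ding–Song–Sun inequality to interactions of both signs and to a coupling of whole configurations.

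## 1 Problem statement

An instance $\boldsymbol x$ comes with a vector $\boldsymbol y\in\{0,1\}^{\mathcal L}$, where $\mathcal L$ is a finite set of labels. We write $|\boldsymbol y|$ for the number of relevant labels. All statements concern the conditional distribution at a fixed $\boldsymbol x$, which we omit from the notation. Put
$$\eta_j=\mathbf P(y_j=1),\qquad \mu=\mathbb E|\boldsymbol y|.$$
In extreme classification $|\mathcal L|$ is far larger than $\mu$, so we seek constants that do not depend on $|\mathcal L|$.

We model dependence by a pairwise conditional random field [9], and also allow a finite set $\mathcal U$ of hidden units. Let $V=\mathcal L\cup\mathcal U$. Spins $\boldsymbol s\in\{-1,1\}^V$ are drawn from
$$\mathbf P(\boldsymbol s)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}s_us_v+\sum_v b_vs_v\Big),\tag{1}$$
and $y_j=(1+s_j)/2$ for $j\in\mathcal L$. The couplings $J$ and the biases $b$ may depend on $\boldsymbol x$ in any way.

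A *label graph* is a symmetric nonnegative matrix $K$ on $V$ with zero diagonal, such that
$$\sum_{v\in V}K_{jv}\le W\qquad\text{for all }j\in\mathcal L.\tag{2}$$
The rows of hidden units need not satisfy this bound. Let $\mathcal P_K$ be the set of label distributions given by (1) with $|J_{uv}|\le K_{uv}$ and arbitrary biases, after appending any number of independent labels (zero rows of $K$). We ask how much the ranking by marginal probabilities can lose on $\mathcal P_K$.

## 2 Performance measures

Let $g_r=1/\log_2(r+1)$ and $I_n=\sum_{r\le n}g_r$. Put $N_k(t)=1/I_{\min(k,t)}$ for $t\ge1$, and $N_k(0)=0$. For a ranking $\sigma$,
$$\mathrm{NDCG@}k(\boldsymbol y,\sigma)=N_k(|\boldsymbol y|)\sum_{r=1}^k g_r\,y_{\sigma(r)}.$$
Its expectation is $\sum_{r\le k}g_r\Delta_{\sigma(r)}$, where $\Delta_j=\mathbb E[y_jN_k(|\boldsymbol y|)]$. The Bayes ranking $\sigma_N$ therefore sorts labels by $\Delta_j$ [12, 18]. The ranking $\sigma_D$ that sorts them by $\eta_j$ is optimal for DCG@k and precision@k [12, 20]. We study
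$$\mathrm{reg}_k(\mathbf P)=\sum_{r=1}^k g_r\big(\Delta_{\sigma_N(r)}-\Delta_{\sigma_D(r)}\big),\qquad R_K(\lambda)=\sup_{\mathbf P\in\mathcal P_K,\ \mu\ge\lambda}\ \max_k\ \mathrm{reg}_k(\mathbf P).$$
Our results hold for every way of breaking ties.

Jasinska and Dembczyński [12] showed that the regret is zero for independent labels and for $k=1$, and left its size under dependence open. Related work gives worst-case regrets for the F-measure [19] and regret transfers between ranking metrics [17]. We know of no earlier result that determines the NDCG@k regret from the dependence graph.

Throughout, $c,C>0$ are constants that may change between lines, and $\asymp$ denotes equality up to such constants. We use the following elementary facts. The ratio $I_n/n$ is nonincreasing, and for $r\le n$,
$$g_r\le Cg_n(n/r)^{1/4},\qquad ng_n\le I_n\le Cng_n.\tag{3}$$
The decrement $\delta(t)=N_k(t)-N_k(t+1)$ is zero for $t\ge k$, and for $1\le t<k$,
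$$\delta(t)=\frac{g_{t+1}}{I_tI_{t+1}}\le\frac1{tI_t}.\tag{4}$$
Finally, with the nonnegative weights $e_r=g_r-g_{r+1}$ for $r<n$ and $e_n=g_n$,
$$\sum_{r\le n}g_ra_r=\sum_{r\le n}e_r\sum_{i\le r}a_i.\tag{5}$$

## 3 Influence of one label on the others

The exchange argument used for independent labels in [12, 20] has a quantitative form. Let $S_{ij}=|\boldsymbol y|-y_i-y_j$ and
$$\varepsilon_j=\max_{i\ne j}\big|\mathrm{Cov}\big(y_j,N_k(1+S_{ij})\big)\big|.$$

**Lemma 1.** *For every label distribution, $\mathrm{reg}_k\le\sum_{r\le k}g_r(\varepsilon_{\sigma_N(r)}+\varepsilon_{\sigma_D(r)})$.*

*Proof.* If $y_i\ne y_j$, then $|\boldsymbol y|=1+S_{ij}$. Hence
$$\Delta_i-\Delta_j=\mathbb E\big[(y_i-y_j)N_k(1+S_{ij})\big],\tag{6}$$
which is at most $\varepsilon_i+\varepsilon_j$ when $\eta_i\le\eta_j$. For each $r$, pair the labels $i$ that only $\sigma_N$ puts in its top $r$ with the labels $j$ that only $\sigma_D$ puts there. Every pair has $\eta_i\le\eta_j$. Sum over the pairs and apply (5). □

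It remains to understand how many labels change when we condition on one of them. We compare the set of changes with a cluster in a random graph.

Add a root $o$ to $V$, with edge weights $K_{ov}=H_v\ge0$, and fix numbers $\kappa_v\in(0,1]$. Draw a set $\omega$ of edges on $V\cup\{o\}$ from
$$\varphi(\omega)\propto 2^{\mathrm{comp}(\omega)}\prod_{uv\in\omega}\big(e^{2K_{uv}}-1\big)\prod_{v\in V\text{ isolated in }\omega}\frac1{\kappa_v},\tag{7}$$
where $\mathrm{comp}(\omega)$ counts the components that do not contain $o$. Let $T\subseteq V$ be the set of vertices connected to $o$. For $\kappa\equiv1$ this is the random-cluster representation of the ferromagnet with couplings $K$ and biases $H$ [11]. A small $\kappa_v$ makes $v$ likely to be isolated, as in the diluted measures of [10].

**Theorem 1.** *Let $\mathbf P,\mathbf P'$ have the form (1), with the same couplings $|J_{uv}|\le K_{uv}$ and with biases $b,b'$. Suppose that for every $v\in V$,*
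$$|b_v-b_v'|\le2H_v,\qquad \kappa_v\ge\min\Big\{1,\ 4\exp\Big(2\max(b_v,b'_v)+2\sum_{u\in V}K_{uv}\Big)\Big\}.\tag{8}$$
*Then $\mathbf P$ and $\mathbf P'$ have a coupling in which $D=\{v:s_v\ne s_v'\}$ is stochastically dominated by $T$.*

The proof is in Appendix A and does not use (2). For $J=K$ and $\kappa\equiv1$, the resulting bound on the mean of one spin is the inequality of Ding, Song and Sun [4]. The idea of removing the difference of the biases inductively, one vertex at a time, is also theirs.

Theorem 1 adds three things that we need. It allows couplings of both signs, it controls the whole set $D$, and it discounts rare labels through $\kappa$. Earlier comparisons of this kind use independent percolation [1] or concern spin glasses without biases [16].

## 4 Approximating $\sigma_N$ by $\sigma_D$

For $A\subseteq\mathcal L$, consider model (1) on $A\cup\mathcal U$ with $J=K$ and $b=0$. Let $\rho_A(i,j)=\mathbb E[s_is_j]\ge0$ be its correlations, and put
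$$\chi_A(j)=\sum_{i\in A\setminus\{j\}}\rho_A(i,j),\qquad \Gamma(A)=\max_{(v_1,\dots,v_{|A|})}\sum_rg_r\,\chi_A(v_r),$$
where the maximum is over the orderings of $A$. For an integer $\lambda\ge2$ define
$$\Phi_K(\lambda)=\max_{A\subseteq\mathcal L}\frac{\Gamma(A)}{nI_n},\qquad\text{where } n=\max(|A|,\lambda).$$
This discounted average correlation lies in $[0,1]$ and is nonincreasing in $\lambda$. Appending independent labels does not change it.

**Theorem 2.** *There are an absolute constant $c>0$ and a constant $C_W$, depending only on $W$, such that for every label graph satisfying (2) and every integer $\lambda\ge2$,*
$$c\,\Phi_K(\lambda)\le R_K(\lambda)\le C_W\,\Phi_K(\lambda).$$
*Moreover, $\mathrm{reg}_k(\mathbf P)\le C_W\Phi_K(\max(2,\lceil\mu\rceil))$ for all $k$ and all $\mathbf P\in\mathcal P_K$.*

The upper bounds are proved in Appendix B.

*Proof of the lower bound.* Take a maximizing set $A$, and let $k=n=\max(|A|,\lambda)$. List $A$ in its maximizing order and pad the list with independent fair labels to obtain $v_1,\dots,v_n$. Put $\chi_A=0$ on the padding. Append $n$ more independent fair labels, called decoys.

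Set $J=K$. For the moment give the labels of $\mathcal L\setminus A$ the bias $-\infty$, and choose the biases on $A\cup\mathcal U$ to cancel their effect. The remaining model is a ferromagnet without biases. It is invariant under flipping all spins, and its $2n$ labels have marginals $1/2$.

Let $z$ be a decoy, $v=v_r$ and $S=S_{zv}$. By (6) and the flip symmetry,
$$\Delta_z-\Delta_v=-\mathrm{Cov}\big(y_v,N_k(1+S)\big)=\tfrac12\mathrm{Cov}\big(y_v,f(S)\big),$$
where $f(t)=N_k(2n-1-t)-N_k(1+t)$. For $0\le t\le2n-3$ we have
$$f(t+1)-f(t)=\delta(2n-2-t)+\delta(1+t)\ge\delta(n-1),$$
because one of the two arguments is at most $n-1$. So $f(t)-\delta(n-1)t$ is nondecreasing. The FKG inequality [8] gives
$$\Delta_z-\Delta_v\ge\tfrac12\delta(n-1)\,\mathrm{Cov}(y_v,S)=\tfrac18\delta(n-1)\chi_A(v)\ge\frac{c\,\chi_A(v)}{nI_n},\tag{9}$$
where the last step uses (3) and (4). The ranking $(v_1,\dots,v_n)$ thus loses at least $c\,\Phi_K(\lambda)$ against the decoys.

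The map from the $2n$ label biases to the marginals has a positive definite Jacobian, a multiple of the covariance matrix. An arbitrarily small perturbation therefore makes all $2n$ marginals exceed $1/2$, with $v_1,\dots,v_n$ strictly first and in this order. Now replace $-\infty$ by a large negative number. Then $\mu\ge\lambda$, and the bound follows by continuity. □

For $K=0$, Theorem 2 recovers the optimality under independence proved in [12]. At the other extreme, let one hidden unit be joined to each of at least $\lambda$ labels by an edge of weight $W$. Then $\Phi_K(\lambda)\asymp\tanh^2W$, so even a weak common factor keeps the regret from vanishing.

The theorem also gives a criterion for whole families of graphs. With $n$ as above, let
$$\bar\Phi_K(\lambda)=\max_{A\subseteq\mathcal L}\ n^{-2}\sum_{j\in A}\chi_A(j).$$

**Corollary 1.** *Consider a family of label graphs with a common bound $W$. As $\lambda\to\infty$, we have $\sup_KR_K(\lambda)\to0$ if and only if $\sup_K\bar\Phi_K(\lambda)\to0$.*

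*Proof.* Averaging over the orderings of $A$ gives $\Phi_K\ge\bar\Phi_K$. The Cauchy–Schwarz inequality, (3) and $\chi_A\le n$ give $\Phi_K\le C\bar\Phi_K^{1/2}$. □

### 4.1 Graphs of bounded degree

Let $R_{d,\beta}(\lambda)$ be the supremum of $R_K(\lambda)$ over graphs with all degrees at most $d$ and all weights at most $\beta$. Put $\theta=\tanh\beta$, $\alpha=(d-1)\theta$, and
$$\Psi_\alpha(\lambda)=\begin{cases}\dfrac1{(1-\alpha)\lambda+\sqrt\lambda}&\text{if }\alpha\le1,\\[2ex] \dfrac1{\sqrt\lambda}+\alpha-1&\text{if }\alpha\ge1.\end{cases}$$

**Theorem 3.** *For $d\ge3$, $\beta\ge0$ and integers $\lambda\ge2$, we have $R_{d,\beta}(\lambda)\asymp\alpha\,\Psi_\alpha(\lambda)$, with constants depending only on $d$.*

Ranking by marginals is therefore asymptotically Bayes optimal on this class exactly when $\alpha\le1$. This is the uniqueness condition for the Ising model on the infinite $d$-regular tree. The transition has width $\lambda^{-1/2}$, and beyond it the regret grows linearly in $\alpha-1$.

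The proof, given in Appendix C, estimates $\Phi_K$. The correlation estimates behind it have known counterparts, including the square-root growth at criticality [2, 3, 7, 14]. We derive them in the uniform form required here.

### 4.2 Trees

Let $R^{\rm tree}_{d,\beta}(\lambda)$ be the same supremum restricted to forests, and put $\gamma=2\ln(1/\theta)/\ln(d-1)$.

**Theorem 4.** *For $d\ge3$, $\beta>0$ and integers $\lambda\ge2$, with constants depending on $d$ and $\beta$,*
$$R^{\rm tree}_{d,\beta}(\lambda)\asymp\begin{cases}1/\lambda&\text{if }(d-1)\theta^2<1,\\ (\ln\lambda)/\lambda&\text{if }(d-1)\theta^2=1,\\ \lambda^{-\gamma}&\text{if }(d-1)\theta^2>1.\end{cases}$$

See Appendix D for the proof. On trees the regret always vanishes, and its rate changes at the Kesten–Stigum threshold [6].

The lower bounds in Theorems 3 and 4 use no hidden units, and they hold for every rule that sees only the marginals. Indeed, they bound $\bar\Phi_K$ from below using $A=\mathcal L$. In the unperturbed instance behind (9) all marginals then equal $1/2$. After a uniformly random relabeling, any such rule has expected regret at least $c\,n^{-2}\sum_j\chi_A(j)$.

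### 4.3 General case

Theorem 2 covers every graph, but it needs (2), and our constant $C_W$ grows exponentially with $W$. Hard constraints between labels are therefore outside its scope.

The upper bound holds for every cutoff, while the lower bound uses a cutoff close to $\mu$. Much smaller cutoffs are easier. Appendix B shows that the regret is exponentially small in $\mu$ when $k\le e^{-4W}\mu/4$. We do not determine the worst case for each pair $(k,\mu)$ separately.

## A The coupling

We first attach spins $\tau_v\in\{-1,0,1\}$ to (7), following [5]. The component of $o$ gets spin $1$, and every other component gets an independent fair sign. Each isolated $v\in V$ is then reset to $0$ with probability $1-\kappa_v$. Summing over $\omega$ gives
$$\varphi(\tau)\propto\prod_{v:\tau_v=0}\Big(\frac2{\kappa_v}-2\Big)\ \exp\Big(2\sum_{\{u,v\}}K_{uv}[\![\tau_u=\tau_v\ne0]\!]\Big),\tag{10}$$
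where the sum includes the edges to $o$. Given $\tau$, edges between equal nonzero spins are present independently with probabilities $1-e^{-2K_{uv}}$. Consequently,
$$\mathbb E\tau_v=\varphi(v\in T),\qquad \varphi(\tau_v=1)\ge\frac{\kappa_v}2,\qquad \varphi(ov\in\omega)=(1-e^{-2H_v})\,\varphi(\tau_v=1).\tag{11}$$

Both $\mathrm{comp}(\omega)$ and the indicator that $v$ is isolated are supermodular in $\omega$. Hence (7) satisfies the FKG lattice condition. In particular, its law given that an edge is present dominates its law given that the edge is absent [8, 11].

We also use an elementary fact about $p,q\in(0,1)$ and $x\ge0$:
$$\operatorname{logit}p-\operatorname{logit}q\le4x\ \Longrightarrow\ p-q\le\tanh x.\tag{12}$$
Equality holds when the two logits are $2x$ and $-2x$.

**Theorem 1** (restated). *Under (8), some coupling of $\mathbf P$ and $\mathbf P'$ satisfies $\mathbb EF(D)\le\mathbb E_\varphi F(T)$ for all increasing set functions $F$.*

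*Proof.* We use induction on $|V|$ and, for fixed $|V|$, on the number of vertices with $H_v>0$. If there are none, then $\mathbf P=\mathbf P'$ and we take $D=\emptyset$.

Otherwise fix $v$ with $H_v>0$. After exchanging $\mathbf P$ and $\mathbf P'$ if necessary, $h=(b_v-b_v')/2$ lies in $[0,H_v]$. Put
$$p=\mathbf P(s_v=1),\qquad q=\mathbf P'(s_v=1),\qquad w=\varphi(ov\in\omega).$$
Let $\varphi^0$ and $\varphi^1$ be the laws of $\omega$ given that $ov$ is absent and present, respectively. Then $\varphi^0$ is (7) with $H_v=0$. After contracting $ov$ and merging parallel edges, $\varphi^1$ is (7) on $V\setminus\{v\}$ with root weights $H_u+K_{uv}$.

*Step 1: splitting the two distributions.* Choose $w'\in[0,\min(p,1-q))$ such that
$$\Big(1-\frac{w'}p\Big)\Big(1-\frac{w'}{1-q}\Big)=e^{-4h},\tag{13}$$
and define $\mathbf Q,\mathbf Q'$ by
$$\mathbf P=w'\,\mathbf P(\cdot\mid s_v=1)+(1-w')\mathbf Q,\qquad \mathbf P'=w'\,\mathbf P'(\cdot\mid s_v=-1)+(1-w')\mathbf Q'.$$
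They differ from $\mathbf P,\mathbf P'$ only in the bias at $v$, which becomes
$$b_v+\tfrac12\ln\Big(1-\frac{w'}p\Big)\qquad\text{and}\qquad b_v'-\tfrac12\ln\Big(1-\frac{w'}{1-q}\Big),$$
respectively. By (13) these two numbers are equal, and they lie in $[b_v',b_v]$. So $(\mathbf Q,\mathbf Q')$ satisfies (8) with $H_v=0$. By induction it has a coupling with $D$ dominated by $T$ under $\varphi^0$.

The two conditional distributions are models on $V\setminus\{v\}$ with biases $b_u+J_{uv}$ and $b_u'-J_{uv}$. These differ by at most $2(H_u+K_{uv})$. Their maximum has grown by at most $K_{uv}$, while the row sum in (8) has lost $K_{uv}$. So (8) holds again. By induction they have a coupling whose disagreement set, including $v$, is dominated by $T$ under $\varphi^1$.

Mix these two couplings with weights $1-w'$ and $w'$. We have $\varphi=(1-w)\varphi^0+w\varphi^1$, and $\varphi^1$ dominates $\varphi^0$. It therefore suffices to prove $w'\le w$.

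*Step 2: comparing the weights.* The inequality between the geometric and arithmetic means, applied to (13), gives
$$w'\le(1-e^{-2h})\,\frac{2}{1/p+1/(1-q)}\le(1-e^{-2H_v})\min\Big\{2p,\ \frac{1+p-q}2\Big\}.\tag{14}$$
If $\kappa_v<1$, then (8) implies $p\le\exp(2b_v+2\sum_{u\in V}K_{uv})\le\kappa_v/4$. Now (11) and (14) give $w'\le w$.

Suppose that $\kappa_v=1$, so that $\tau_v\in\{-1,1\}$. Define $x\ge0$ by $\tanh x=\varphi^0(v\in T)$. Replace the bias at $v$ in both $\mathbf P$ and $\mathbf P'$ by a common value. By induction, the two probabilities of $s_v=1$ then differ by at most $\tanh x$.

The difference of their logits does not depend on the common value. Choosing this value so that the logits are opposite shows that the difference is at most $4x$. Restoring $b_v$ and $b_v'$ adds $4h$, so (12) gives
$$p-q\le\tanh(x+H_v).$$
By (10), passing from $\varphi^0$ to $\varphi$ multiplies the odds of $\tau_v=1$ by $e^{2H_v}$. Thus
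$$\varphi(\tau_v=1)=\frac{1+\tanh(x+H_v)}2\ge\frac{1+p-q}2.$$
Again (11) and (14) give $w'\le w$. □

## B Arbitrary label graphs

**Theorem 2** (upper bounds, restated). *For all $k$ and all $\mathbf P\in\mathcal P_K$, we have $\mathrm{reg}_k(\mathbf P)\le C_W\Phi_K(\ell)$, where $\ell=\max(2,\lceil\mu\rceil)$.*

The bound on $R_K(\lambda)$ follows because $\Phi_K$ is nonincreasing.

*Proof.* Constants in this proof depend only on $W$, and $\mathcal L$ includes the appended labels. Given all other spins, the logit of $y_j=1$ lies within $2W$ of $2b_j$. Hence
$$e^{-4W}\eta_j\le\mathbf P(y_j=1\mid\text{all other spins})\le e^{4W}\eta_j.\tag{15}$$
Let $t_0=\lceil e^{-4W}\mu/4\rceil$, so that $c\ell\le t_0\le\ell$. Revealing the labels one at a time and using (15), we obtain
$$\mathbf P(|\boldsymbol y|\le t_0)\le e^{t_0}\,\mathbb Ee^{-|\boldsymbol y|}\le\exp\big(t_0-(1-e^{-1})e^{-4W}\mu\big)\le Ce^{-c\mu}.\tag{16}$$
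For $t\ge1$ write $N_k(t)=N'(t)+N''(t)$, where $N'(t)=N_k(\max(t,t_0))$. Define $\varepsilon_j'$ and $\varepsilon_j''$ like $\varepsilon_j$, with $N'$ and $N''$ in place of $N_k$. By Lemma 1 it suffices to bound $\sum_rg_r\varepsilon'_{\sigma(r)}$ and $\sum_rg_r\varepsilon''_{\sigma(r)}$ by $C\Phi_K(\ell)$ for every ranking $\sigma$.

*Step 1: the part $N'$.* Put $\kappa_u=1$ for hidden units and $\kappa_j=\min\{1,4e^{2b_j+2W}\}$ for labels. Then
$$\eta_j\le\kappa_j\le8e^{4W}\eta_j.$$
Draw $\tau$ from (10) with $H=0$, and let $A=\{j\in\mathcal L:\tau_j\ne0\}$. Given $A$, the spins on $A\cup\mathcal U$ form the ferromagnet that defines $\rho_A$. Given all other spins, $j\in A$ has probability between $\kappa_j$ and $e^{2W}\kappa_j$. It follows that $\mathbb E|A|^2\le C\ell^2$.

Apply Theorem 1 on $V\setminus\{j\}$ to $\mathbf P(\cdot\mid y_j=1)$ and $\mathbf P(\cdot\mid y_j=0)$, with $H_v=K_{jv}$. Condition (8) holds by (2), and the spin law (10) is that of $\tau$ given $\tau_j=1$. We have $\eta_j\le\varphi(\tau_j\ne0)$, and $\tau$ has the same law as $-\tau$. Therefore (11) yields
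$$\eta_j\Pr(i\in D)\le\eta_j\,\mathbb E[\tau_i\mid\tau_j=1]\le\mathbb E[\tau_i\tau_j].$$
By (4), $N'$ is Lipschitz with constant $1/(t_0I_{t_0})\le C/(\ell I_\ell)$. For any function $f$ of the other labels,
$$\mathrm{Cov}(y_j,f)=\eta_j(1-\eta_j)\big(\mathbb E[f\mid y_j=1]-\mathbb E[f\mid y_j=0]\big).$$
The coupling thus gives
$$\varepsilon_j'\le\frac C{\ell I_\ell}\sum_{i\in\mathcal L\setminus\{j\}}\mathbb E[\tau_i\tau_j]=\frac C{\ell I_\ell}\,\mathbb E\big[[\![j\in A]\!]\,\chi_A(j)\big].$$
Deleting the labels outside $A$ from $\sigma$ can only increase the weights $g_r$ of the remaining labels. Also, $\Gamma(A)\le\Phi_K(\ell)\,\ell I_\ell\max(1,|A|/\ell)^2$ by the definition of $\Phi_K$. Hence
$$\sum_rg_r\varepsilon'_{\sigma(r)}\le\frac{C\,\mathbb E\Gamma(A)}{\ell I_\ell}\le C\Phi_K(\ell).$$

*Step 2: the part $N''$.* Define $\xi$ by $\tanh\xi=\max_{i\ne j}\rho_{\{i,j\}}(i,j)$. Then $\xi\le W$ by (2). Taking a pair of labels in the definition of $\Phi_K$ gives
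$$\xi\le C\tanh\xi\le C\ell^2\Phi_K(\ell).\tag{17}$$
Let $\pi_j$ be the probability of $y_j=1$ given the other labels. We claim that flipping one label $y_i$ changes $\operatorname{logit}\pi_j$ by at most $4\xi$.

To see this, condition on all labels except $i$ and $j$. This leaves a model (1) on $\{i,j\}\cup\mathcal U$. Apply Theorem 1 with $i$ as the root and $\kappa\equiv1$. The probabilities of $y_j=1$ under the two values of $y_i$ differ by at most $\tanh\xi$, whatever the bias at $j$. Choosing this bias to make the two logits opposite proves the claim.

Let $\pi_j^0$ be the value of $\pi_j$ when all other labels are zero. The claim implies $|\ln\pi_j-\ln\pi_j^0|\le4\xi|\boldsymbol y|$. By (15),
$$|\pi_j-\pi_j^0|\le C\eta_j\xi|\boldsymbol y|,$$
and averaging gives $|\eta_j-\pi_j^0|\le C\eta_j\xi\mu$.

The variable $f=N''(1+S_{ij})$ lies in $[0,1]$ and vanishes unless $|\boldsymbol y|\le t_0$. Since $\mathrm{Cov}(y_j,f)=\mathbb E[(\pi_j-\eta_j)f]$, inequality (16) gives $\varepsilon_j''\le C\eta_j\xi\ell e^{-c\mu}$. By (17) and $\ell\le\mu+2$,
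$$\sum_rg_r\varepsilon''_{\sigma(r)}\le C\xi\ell^2e^{-c\mu}\le C\ell^4e^{-c\mu}\,\Phi_K(\ell)\le C\Phi_K(\ell).\qquad□$$

If $k\le t_0$, then $N'$ is constant. Only Step 2 contributes, and $\mathrm{reg}_k\le C\ell^2e^{-c\mu}$.

## C Graphs of bounded degree

**Theorem 3** (restated). *For $d\ge3$, we have $R_{d,\beta}(\lambda)\asymp\alpha\Psi_\alpha(\lambda)$, with constants depending only on $d$.*

*Proof.* The regret is at most one, and $R_{d,\beta}$ is nondecreasing in $\beta$. Moreover, $\alpha\Psi_\alpha\asymp1$ for $3/2\le\alpha<d-1$. We may therefore assume $\alpha\le3/2$. Then $\theta\le3/4$, and $W=d\beta$ is bounded in terms of $d$.

By Theorem 2 it suffices to estimate $\sup_K\Phi_K(\lambda)$. With nonnegative biases, the means and correlations of a ferromagnet are nonnegative and increase with the couplings and biases [13]. So we may give every edge the weight $\beta$.

*Upper bound.* Let $\langle\cdot\rangle$ denote expectation in the ferromagnet with all biases equal to $t\ge0$. Put $f(x)=\operatorname{artanh}(\theta\tanh x)$. We claim that for $x\ge0$,
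$$t+(d-1)f(x)\le x\ \Longrightarrow\ \operatorname{artanh}\langle s_v\rangle\le t+\deg(v)f(x)\quad\text{for all }v.\tag{18}$$
We use induction on the number of edges. The claim is clear for an isolated $v$. Otherwise delete an edge $uv$. In the smaller graph write $\mathbb E[s_u\mid s_v]=a+a's_v$. Here $a'\ge0$ by the FKG inequality, so $a\le\langle s_u\rangle$. Restoring the edge multiplies the odds of $s_v=1$ by
$$\frac{1+\theta a'+\theta a}{1+\theta a'-\theta a}\le\frac{1+\theta\langle s_u\rangle}{1-\theta\langle s_u\rangle}\le e^{2f(x)},$$
where $\langle s_u\rangle$ refers to the smaller graph. The last step uses the induction hypothesis, since $u$ has degree at most $d-1$ there. This proves (18).

If $\alpha<1$, we can take $x=t/(1-\alpha)$, because $f(x)\le\theta x$. Dividing (18) by $t$ and letting $t\to0$ gives $\chi_A(v)\le d\theta/(1-\alpha)$. Hence
$$\Phi_K(\lambda)\le\frac{C\alpha}{(1-\alpha)\lambda}.\tag{19}$$

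Now let $1/2\le\alpha\le3/2$ and $\nu=\sqrt{\max(\alpha-1,0)}$. Differentiating $f$ shows that $f(x)\le\theta x-cx^3$ on $[0,1]$. So for large $C$, the value $x=C(t^{1/3}+\nu)$ either exceeds one or satisfies the premise of (18). In both cases
$$\langle s_v\rangle\le C(t^{1/3}+\nu).$$
For a nonempty set $B$ let $M_B=\sum_{v\in B}s_v$. In the model without biases, integration of the derivative in $t$ gives
$$\ln\mathbb Ee^{tM_B}\le Ct|B|(t^{1/3}+\nu).$$
Choose $1/t=|B|^{3/4}+\nu|B|$. Then $\mathbb E\cosh(tM_B)\le C$, and so
$$\|M_B\|_2\le C(|B|^{3/4}+\nu|B|).$$
Let $X=\sum_rg_rs_{v_r}$ for the maximizing order of $A$, and let $n=\max(|A|,\lambda)$. The triangle inequality, (5) and (3) give $\|X\|_2\le CI_n(n^{-1/4}+\nu)$. Therefore
$$\Gamma(A)\le\mathbb E[XM_A]\le CnI_n(n^{-1/4}+\nu)^2.$$
Thus $\Phi_K(\lambda)\le C(\lambda^{-1/2}+\nu^2)$. Together with (19), this proves the upper bound.

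*Lower bound.* Let $n\in\{\lambda,\lambda+1\}$ be even, and write $\Psi=\Psi_\alpha(n)$. Since $\Phi_K\ge\bar\Phi_K$, we need a graph on $n$ labels with $\sum_v\chi_{\mathcal L}(v)\ge c\alpha n^2\Psi$. A perfect matching has $\sum_v\chi_{\mathcal L}(v)=\theta n$, which suffices for $\alpha\le1/2$.

Let $1/2\le\alpha\le3/2$, and give each label $d$ half-edges. Draw a pairing of the half-edges and a spin vector jointly, with weight $\prod(1+\theta s_us_v)$, where the product runs over the pairs. Given the pairing, the spins form the ferromagnet on the resulting multigraph.

For independent standard Gaussians $Z,Z'$ put $X_{\pm1}=Z\pm\sqrt\theta Z'$. Then $\mathbb EX_aX_{a'}=1+\theta aa'$. By Wick's formula, the total weight of $\boldsymbol s$ is $\mathbb E\prod_vX_{s_v}^d$. Summing over spins and passing to polar coordinates, we get
$$\mathbb E[s_1s_2]=\frac{\int_0^{\pi/2}f_-^2f_+^{\,n-2}\,d\psi}{\int_0^{\pi/2}f_+^{\,n}\,d\psi},$$
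where
$$f_\pm(\psi)=\tfrac12\Big[(\cos\psi+\sqrt\theta\sin\psi)^d\pm(\cos\psi-\sqrt\theta\sin\psi)^d\Big].$$
Let $\psi_1=\pi/2-0.1$. The binomial expansion shows that $f_+>0$ and $f_-\ge c\psi f_+$ on $[0,\psi_1]$. On $[\psi_1,\pi/2]$ we have $0\le f_+\le0.97$, since $\theta\le3/4$. Near zero, uniformly in $\alpha$,
$$\ln f_+(\psi)=\tfrac d2(\alpha-1)\psi^2+O(\psi^4).$$
Put $\psi_0=c_0\sqrt\Psi$ with $c_0$ small. For $0\le\psi\le\psi_0$ we claim that
$$n\big[\ln f_+(\psi+\psi_0)-\ln f_+(\psi)\big]\ge-C.\tag{20}$$
If $\alpha\le1+n^{-1/2}$, this holds because $n|\alpha-1|\psi_0^2$ and $n\psi_0^4$ are bounded. Otherwise $\psi_0^2\le2c_0^2(\alpha-1)$, so the quadratic term dominates and the left side is nonnegative.

Let $Q_1,Q_2,Q_3$ be the integrals of $f_+^{\,n}$ over $[0,\psi_0]$, $[\psi_0,\psi_1]$ and $[\psi_1,\pi/2]$. By (20), $Q_1\le CQ_2$. Since $\psi_0\ge c/\sqrt n$, we have $Q_1\ge c/\sqrt n$, and therefore $Q_3\le0.97^n\le CQ_1$. The numerator above is at least $c\psi_0^2Q_2$. Hence $\mathbb E[s_1s_2]\ge c\Psi$, and $M=\sum_vs_v$ satisfies $\mathbb EM^2\ge cn^2\Psi$.

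It remains to obtain a simple graph. Loops do not affect the spin law. Let $Y$ be the number of surplus parallel edges. Deleting them multiplies the probability of each spin vector by at least $e^{-2\beta Y}$.

Given $\boldsymbol s$, switching two pairs changes the weight by a factor of at most $e^{4\beta}$. So a specified pair has probability at most $e^{4\beta}/(dn-3)$, even given one other pair. There are at most $n^2d^4$ possible pairs of parallel edges, so $\mathbb E[Y\mid\boldsymbol s]\le C$. By Jensen's inequality,
$$\mathbb E\big[M^2e^{-2\beta Y}\big]\ge c\,\mathbb EM^2.$$
Some simple graph of degree at most $d$ therefore has $\sum_v\chi_{\mathcal L}(v)\ge cn^2\Psi-n$. Since $\theta\ge1/(2d)$, the better of this graph and the perfect matching achieves $cn^2\Psi$. □

## D Trees

Let $a=d-1$. Let $F(n)$ be $1$, $\ln n$ or $n^{1-\gamma}$, according as $a\theta^2$ is below, at or above one.

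**Theorem 4** (restated). *For $d\ge3$ and $\beta>0$, we have $R^{\rm tree}_{d,\beta}(\lambda)\asymp F(\lambda)/\lambda$, with constants depending on $d$ and $\beta$.*

*Proof.* By Theorem 2 it again suffices to estimate $\Phi_K$. In a forest, $\rho_A(u,v)\le\theta^{\mathrm{dist}(u,v)}$. For nonempty $B\subseteq A$ we count the pairs in $B\times A$ at distance $t$, as in [15].

Root each tree. A path of length $t$ from $v\in B$ to $u\in A$ ascends $t-j$ steps and then descends $j$ steps. Given $v$ and $j$, there are at most $2a^j$ choices of $u$. Given $u$ and $j$, there are at most $2a^{t-j}$ choices of $v$.

Use the first bound for $j\le j_0$ and the second for $j>j_0$, where $j_0$ is any real number. The count is at most $4|B|a^{j_0}+4|A|a^{t-j_0}$. For the best $j_0$ this equals $8\sqrt{|A||B|}\,a^{t/2}$. The count is also at most $|A||B|$. With $n=\max(|A|,\lambda)$ we obtain
$$\sum_{v\in B}\chi_A(v)\le8\sqrt{n|B|}\,\sum_{t\ge1}\theta^t\min(a^{t/2},n)\le C\sqrt{n|B|}\,F(n).$$
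By (5) and (3), $\Gamma(A)\le CI_nF(n)$. Hence $\Phi_K(\lambda)\le CF(\lambda)/\lambda$.

For the lower bound take the smallest complete $a$-ary tree with at least $\lambda$ vertices, all of them labels. It has $n\asymp\lambda$ vertices and some depth $L\ge1$. Each of its $a^L$ leaves has $(a-1)a^{i-1}$ leaves at distance $2i$, for $1\le i\le L$. Thus
$$\sum_v\chi_{\mathcal L}(v)\ge cn\sum_{i=1}^L(a\theta^2)^i\ge cnF(n),$$
and $\Phi_K(\lambda)\ge\bar\Phi_K(\lambda)\ge cF(\lambda)/\lambda$. □
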